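\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Scattering Statistics of Poisson Point Processes\\ from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the result of Perlmutter, He and Hirn that first- and second-order scattering moments of an inhomogeneous, compound Poisson process converge, at small scales, to explicit multiples of its intensity. The proof compares the output of the whole network with the sum of its outputs on the individual points. One pathwise inequality and Campbell's formula then give both limits, with explicit error bounds that are uniform in the frequencies. The same argument applies to deeper networks and to many non-Poisson processes.
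\end{abstract}

\section{Introduction}

Mallat's scattering transform \cite{Mallat} is a convolutional network with prescribed filters, so one can calculate what it measures about a random signal. Bruna, Mallat, Bacry and Muzy \cite{BMBM} did this for several processes on the line, among them the homogeneous Poisson process. Perlmutter, He and Hirn \cite{PHH} passed to Gabor-type filters, general exponents, and inhomogeneous, compound Poisson processes on $\R^d$. We regard their small-scale limit as their main result. It is their Theorem 2 for one layer and their Theorem 4 for two layers.

In \cite{PHH}, the one-layer limit is extracted from a series expansion. For two layers, the output of the first layer is split into a one-point part and an error field, and each is followed through the second convolution. This takes three further lemmas, which rely on the conditional law of the locations of the points. We know of no other proof in this generality.

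We make a single comparison, after the last layer. Let $\Phi(Y)$ be the output of the network at a fixed location when the input is $Y=\sum_jA_j\delta_{t_j}$. Let $Q$ be its receptive field and $q$ its degree of homogeneity. For an explicit $M$,
\[
\Big|\Phi(Y)-\sum_j\Phi(A_j\delta_{t_j})\Big|\le M\Big(\sum_{t_j\in Q}|A_j|\Big)^q\,\mathbf 1\{Q\text{ contains at least two points}\}.
\]
The sum on the left is additive over the points, so its mean is known exactly. The mean of the right side is of lower order. No error field or conditional density is needed, and neither is a lower bound on the intensity.

The observation that a small window rarely holds two points already underlies \cite[Theorem 2.1]{BMBM} and \cite{PHH}. Approximating a functional by its one-point terms is the classical light-traffic idea \cite{RS}, developed with Campbell's formula in \cite{BB} and into factorial moment expansions in \cite{B}. Brochard et al.\ \cite{BBMZ} mention these expansions in connection with scattering moments, and remark that the asymptotics of \cite{BMBM} can be extended to marked point processes. Our contribution is to show that the elementary bound above is all that the limits in \cite{PHH} require. We use no theorem from these papers.

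Section \ref{sec:def} fixes notation. Sections \ref{sec:poisson} and \ref{sec:self} state the results, numbered as in \cite{PHH}, and Section \ref{sec:ex} shows why two of the printed statements need correcting. The main result, Theorems \ref{thm:first} and \ref{thm:second}, is proved in Appendix \ref{app:main}, which is independent of the other appendices. Those supply short proofs of the three remaining theorems of \cite{PHH}, along lines closer to the original ones.

\section{Expected Scattering Moments}\label{sec:def}

Fix a continuous window $w$ on $\R^d$ that vanishes outside $[0,1]^d$. The filter with scale $s>0$ and frequency $\xi\in\R^d$ is
\[
g_\gamma(t)=w(t/s)e^{i\xi\cdot t},\qquad \gamma=(s,\xi).
\]
Given a random signed measure $Y$, write $g_\gamma*Y(t)=\int g_\gamma(t-u)\,Y(du)$. For $1\le p,p'<\infty$, its first- and second-order scattering moments are
\[
S_{\gamma,p}Y(t)=\E\,|g_\gamma*Y(t)|^p,\qquad
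S_{\gamma,p,\gamma',p'}Y(t)=\E\,\big|\,|g_\gamma*Y|^p*g_{\gamma'}(t)\big|^{p'}.
\]
When these are $T$-periodic in each coordinate of $t$, their averages over $[0,T]^d$ are the invariant moments $SY(\gamma,p)$ and $SY(\gamma,p,\gamma',p')$.

\section{Scattering Moments of Compound Poisson Processes}\label{sec:poisson}

Let $N=\sum_j\delta_{t_j}$ be a Poisson process on $\R^d$ with bounded, continuous intensity $\lambda\ge0$. Attach i.i.d.\ charges $A_j$, independent of the points, and put $Y=\sum_jA_j\delta_{t_j}$. The hypothesis $\inf\lambda>0$ of \cite{PHH} is not imposed. Whenever invariant moments appear, we assume that $\lambda$ is $T$-periodic in each coordinate and write $m_n(\lambda)=T^{-d}\int_{[0,T]^d}\lambda^n$. Set
\[
Q_r(t)=t-[0,r]^d,\qquad N_r(t)=N(Q_r(t)),\qquad \Lambda_r(t)=\int_{Q_r(t)}\lambda\le r^d\|\lambda\|_\infty .
\]

The main proof uses two facts about $N$. The first is Campbell's formula,
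\begin{equation}\label{campbell}
\E\sum_jf(t_j)=\int f(u)\lambda(u)\,du\qquad\text{for measurable }f\ge0.
\end{equation}
For indicators this says $\E N(B)=\int_B\lambda$, and the general case follows by linearity and monotone convergence. The second is that, if $\Lambda_r(t)\le1$,
\begin{equation}\label{tail}
\E\big[N_r(t)^q;\,N_r(t)>m\big]\le\sum_{k>m}k^q\frac{\Lambda_r(t)^k}{k!}\le C_q\Lambda_r(t)^{m+1},\qquad C_q:=\sum_{k\ge1}\frac{k^q}{k!}<\infty.
\end{equation}
We measure errors by
\[
\eta_q(r,t):=\sup_{u\in Q_r(t)}|\lambda(u)-\lambda(t)|+r^{-d}\,\E\big[N_r(t)^q;\,N_r(t)\ge2\big].
\]
By \eqref{tail}, the second term is at most $C_q\|\lambda\|_\infty^2r^d$ for small $r$. Since a continuous periodic function is uniformly continuous, it follows that
\begin{equation}\label{eta}
\eta_q(r,t)\to0\ \text{ as }r\to0,\quad\text{uniformly in $t$ if $\lambda$ is periodic.}
\end{equation}

\subsection{First-Order Asymptotics}

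Throughout this subsection, $\E|A_1|^p<\infty$. Sorting the outcomes by the number of points under the filter gives the following expansion. Its error bound improves that of \cite{PHH} by the factor $\|\lambda\|_\infty/\inf\lambda$.

\begin{theorem}\label{thm:expansion}
Suppose $s^d\|\lambda\|_\infty<1$ and $m\ge1$. Let $V_1,V_2,\dots$ be i.i.d., independent of the charges, with density $s^d\lambda(t-sv)/\Lambda_s(t)$ on $[0,1]^d$. Then
\[
S_{\gamma,p}Y(t)=\sum_{k=1}^me^{-\Lambda_s(t)}\frac{\Lambda_s(t)^k}{k!}\,\E\Big|\sum_{j=1}^kA_jw(V_j)e^{is\xi\cdot V_j}\Big|^p+\varepsilon,
\]
where $0\le\varepsilon\le C_p\|w\|_p^p\,\E|A_1|^p\,(s^d\|\lambda\|_\infty)^{m+1}$. If $\Lambda_s(t)=0$, all terms are read as zero.
\end{theorem}

The next theorem is the one-layer half of the main result. Our proof of it does not pass through Theorem \ref{thm:expansion}.

\begin{theorem}\label{thm:first}
For all $t$ and all $\gamma=(s,\xi)$,
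\begin{equation}\label{first}
\left|\frac{S_{\gamma,p}Y(t)}{s^d}-\lambda(t)\,\E|A_1|^p\,\|w\|_p^p\right|\le\|w\|_\infty^p\,\E|A_1|^p\,\eta_p(s,t).
\end{equation}
Hence, if $\gamma_k=(s_k,\xi_k)$ with $s_k\to0$ and arbitrary $\xi_k$, then
\[
\frac{S_{\gamma_k,p}Y(t)}{s_k^d}\to\lambda(t)\,\E|A_1|^p\,\|w\|_p^p,\qquad
\frac{SY(\gamma_k,p)}{s_k^d}\to m_1(\lambda)\,\E|A_1|^p\,\|w\|_p^p.
\]
\end{theorem}

To leading order, then, the invariant moments see only the mean of $\lambda$. Its second moment enters at the next order.

\begin{theorem}\label{thm:next}
Let $U_1,U_2$ be uniform on $[0,1]^d$, independent of each other and of the charges. Put
\[
a=\E|A_1|^p\,\|w\|_p^p,\qquad b(L)=\E\big|A_1w(U_1)e^{iL\cdot U_1}+A_2w(U_2)e^{iL\cdot U_2}\big|^p.
\]
If $s_k\to0$ and $s_k\xi_k\to L\in\R^d$, then
\[
\frac{SY(\gamma_k,p)-s_k^d\,m_1(\lambda)\,a}{s_k^{2d}}\to m_2(\lambda)\Big(\frac{b(L)}2-a\Big).
\]
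\end{theorem}

This corrects \cite[Theorem 3]{PHH}. That statement is normalized by $\E|A_1|^p\,\E|V_k|^p$, which should be replaced by $a$. It also omits the term corresponding to $-a$, although its proof computes that term.

\subsection{Second-Order Asymptotics}

The two-layer half of the main result shows that composing the exponents $p$ and $p'$ gives access to the moment of order $pp'$ of the charges.

\begin{theorem}\label{thm:second}
Let $c>0$ and $q=pp'$, and assume $\E|A_1|^q<\infty$. Define
\[
K(L)=\big\|g_{c,L/c}*|w|^p\big\|_{p'}^{p'},\qquad D=(1+c)^dc^{dp'}\|w\|_1^{p'}\|w\|_\infty^q.
\]
For all $t$, and all $\gamma=(s,\xi)$ and $\gamma'=(s',\xi')$ with $s'=cs$,
\begin{equation}\label{second}
\left|\frac{S_{\gamma,p,\gamma',p'}Y(t)}{s^{d(p'+1)}}-K(s'\xi')\,\lambda(t)\,\E|A_1|^q\right|\le D\,\E|A_1|^q\,\eta_q(s+s',t).
\end{equation}
Hence, if $s_k\to0$, $s_k'=cs_k$ and $s_k'\xi_k'\to L\in\R^d$, with arbitrary $\xi_k$, then
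\[
\frac{S_{\gamma_k,p,\gamma_k',p'}Y(t)}{s_k^{d(p'+1)}}\to K(L)\,\lambda(t)\,\E|A_1|^q,\qquad
\frac{SY(\gamma_k,p,\gamma_k',p')}{s_k^{d(p'+1)}}\to K(L)\,m_1(\lambda)\,\E|A_1|^q.
\]
\end{theorem}

The frequency hypothesis is printed in \cite{PHH} as $s_k\xi_k\to L$. The proof there uses $s_k'\xi_k'\to L$, as above, and Section \ref{sec:ex} shows that the primes are necessary.

\section{Comparison with Self-Similar Processes}\label{sec:self}

For a process $X$ on $\R$ with stationary increments, let $SX(\gamma,p)=\E|\int g_\gamma(t-u)\,dX(u)|^p$. The integral is the limit in probability of its Riemann--Stieltjes sums, and the expectation does not depend on $t$.

\begin{theorem}\label{thm:self}
Let $1\le p<\infty$. Suppose that either
\begin{itemize}
\item[(a)] $X$ is a symmetric $\alpha$-stable L\'evy process with $p<\alpha\le2$, and $\beta=1/\alpha$; or
\item[(b)] $X$ is a fractional Brownian motion with Hurst parameter $\beta\in(0,1)$, and $w$ has bounded variation.
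\end{itemize}
If $s_k\to0$ and $s_k\xi_k\to L\in\R$, then
\[
\frac{SX(\gamma_k,p)}{s_k^{p\beta}}\to\E\Big|\int_0^1w(u)e^{iLu}\,dX(u)\Big|^p.
\]
\end{theorem}

The rate $s^{p\beta}$ differs from the Poisson rate $s$ whenever $p\beta\ne1$.

\section{Exact Illustrations}\label{sec:ex}

Two examples justify the corrections made above. In both, $\lambda\equiv1$, $A_j\equiv1$, $p=1$, $\xi_k=0$, and $w\ge0$ is not identically zero.

\medskip\noindent\textbf{The term $-a$ in Theorem \ref{thm:next}:}
Here $g_{\gamma_k}*Y\ge0$, so \eqref{campbell} gives $SY(\gamma_k,1)=s_k^d\|w\|_1$ exactly. There is no term of order $s_k^{2d}$. This agrees with $b(0)/2-a=0$, whereas $b(0)/2=\|w\|_1>0$.

\medskip\noindent\textbf{The frequency in Theorem \ref{thm:second}:}
The choice $\xi_k'=L'/s_k'$ gives the limit $K(L')$. We have $K(0)>0$, while $K(L')\to0$ as $|L'|\to\infty$ by the Riemann--Lebesgue lemma and dominated convergence. Since $s_k\xi_k=0$ for every such choice, $\lim s_k\xi_k$ does not determine the limit.

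\section{Conclusion}

The small-scale limits of \cite{PHH} follow from three properties of a scattering network: locality, homogeneity, and a bound in terms of the total charge in the receptive field. The Poisson assumption enters only through \eqref{campbell} and \eqref{eta}. These limits therefore cannot separate a Poisson process from another process that has the same intensity and charges and satisfies \eqref{eta}. It would be interesting to know which such processes are separated by the higher-order terms.

\appendix

\section{Proof of Theorem \ref{thm:expansion}}

\begin{proof}
The terms of the expansion are conditional expectations, so here we condition as in \cite{PHH}. We may assume $\Lambda:=\Lambda_s(t)>0$. Given $N_s(t)=k$, the points in $Q_s(t)$ are distributed as $k$ i.i.d.\ points with density $\lambda/\Lambda$ \cite[Section 3.2]{LP}, that is, as $t-sV_1,\dots,t-sV_k$. Therefore
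\[
S_{\gamma,p}Y(t)=\sum_{k\ge1}\mathbb P(N_s(t)=k)\,E_k,\qquad E_k:=\E\Big|\sum_{j=1}^kA_jw(V_j)e^{is\xi\cdot V_j}\Big|^p.
\]
Minkowski's inequality gives $E_k\le k^pE_1$. By \eqref{tail}, the terms with $k>m$ sum to at most
\[
C_p\Lambda^{m+1}E_1=C_p\Lambda^ms^d\,\E|A_1|^p\int|w(v)|^p\lambda(t-sv)\,dv\le C_p\|w\|_p^p\,\E|A_1|^p\,(s^d\|\lambda\|_\infty)^{m+1}.\qedhere
\]
\end{proof}

\section{Proof of Theorems \ref{thm:first} and \ref{thm:second}}\label{app:main}

Both theorems are instances of the following lemma.

\begin{lemma}\label{lem}
Let $Q=Q_r(t)$, $q\ge1$ and $\E|A_1|^q<\infty$. Let $\Phi$ be a measurable function of locally finite sums $y=\sum_ja_j\delta_{u_j}$ such that
\begin{itemize}
\item[(i)] $\Phi(y)$ depends only on the terms with $u_j\in Q$;
\item[(ii)] $\Phi(ay)=|a|^q\Phi(y)$ for every scalar $a$;
\item[(iii)] $0\le\Phi(y)\le M\big(\sum_{u_j\in Q}|a_j|\big)^q$.
\end{itemize}
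Then
\[
\Big|\E\,\Phi(Y)-\lambda(t)\,\E|A_1|^q\int\Phi(\delta_u)\,du\Big|\le Mr^d\,\E|A_1|^q\,\eta_q(r,t).
\]
\end{lemma}

\begin{proof}
Put $\varphi(u)=\Phi(\delta_u)$, so that $0\le\varphi\le M\mathbf 1_Q$ by (iii). Let
\[
G=\sum_j|A_j|^q\varphi(t_j),\qquad Z=\sum_{t_j\in Q}|A_j|.
\]
If $N(Q)\le1$, then $\Phi(Y)=G$ by (i) and (ii). In all cases both $\Phi(Y)$ and $G$ lie in $[0,MZ^q]$, the former by (iii) and the latter because $q\ge1$. Hence
\[
|\Phi(Y)-G|\le MZ^q\,\mathbf 1\{N(Q)\ge2\}.
\]
The charges are independent of the points. So $\E[Z^q\mid N]\le N(Q)^q\,\E|A_1|^q$ by Minkowski's inequality, and $\E G=\E|A_1|^q\int\varphi\lambda$ by \eqref{campbell}. Taking expectations gives
\[
\Big|\E\,\Phi(Y)-\E|A_1|^q\int\varphi\lambda\Big|\le M\,\E|A_1|^q\,\E\big[N(Q)^q;\,N(Q)\ge2\big].
\]
Finally, $\big|\int\varphi\lambda-\lambda(t)\int\varphi\big|\le Mr^d\sup_{u\in Q}|\lambda(u)-\lambda(t)|$.
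\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:first}]
The function $\Phi(y)=|g_\gamma*y(t)|^p$ satisfies (i)--(iii) with $r=s$, $q=p$ and $M=\|w\|_\infty^p$. Also $\int\Phi(\delta_u)\,du=s^d\|w\|_p^p$. Lemma \ref{lem}, divided by $s^d$, is \eqref{first}. Both limits follow from \eqref{eta}, the second by averaging over $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:second}]
Take $r=s+s'$ and
\[
\Phi(y)=\Big|\int_{Q_{s'}(t)}g_{\gamma'}(t-x)\,|g_\gamma*y(x)|^p\,dx\Big|^{p'}.
\]
For $x\in Q_{s'}(t)$, the value $g_\gamma*y(x)$ involves only points of $Q_s(x)\subset Q_r(t)$, and its modulus is at most $\|w\|_\infty\sum_{u_j\in Q_r(t)}|a_j|$. Thus (i)--(iii) hold with $q=pp'$ and $M=\|g_{\gamma'}\|_1^{p'}\|w\|_\infty^q$. Since $\|g_{\gamma'}\|_1=(cs)^d\|w\|_1$, we have $Mr^d=Ds^{d(p'+1)}$.

A change of variables gives $(g_{\gamma'}*|g_\gamma|^p)(sv)=s^d\,(g_{c,s\xi'}*|w|^p)(v)$. As $s\xi'=s'\xi'/c$,
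\[
\int\Phi(\delta_u)\,du=\big\|g_{\gamma'}*|g_\gamma|^p\big\|_{p'}^{p'}=s^{d(p'+1)}K(s'\xi').
\]
Lemma \ref{lem}, divided by $s^{d(p'+1)}$, is \eqref{second}. Because $w$ is bounded and compactly supported, $K$ is continuous by dominated convergence. Both limits again follow from \eqref{eta}.
\end{proof}

\begin{remark}[Deeper networks]
Let $W_0y=y$ and $W_\ell y=|g_{\gamma_\ell}*W_{\ell-1}y|^{p_\ell}$, with $p_\ell\ge1$. Iterating the first step of the last proof shows that Lemma \ref{lem} applies to $\Phi(y)=W_ny(t)$ with $r=s_1+\dots+s_n$, $q=p_1\cdots p_n$ and $M=M_n$. Here $M_1=\|w\|_\infty^{p_1}$ and $M_\ell=(\|g_{\gamma_\ell}\|_1M_{\ell-1})^{p_\ell}$.
\end{remark}

\begin{remark}[Other point processes]
The only property of $N$ used in Lemma \ref{lem} is \eqref{campbell}. So \eqref{first} and \eqref{second} hold for every point process of intensity $\lambda$ with i.i.d.\ charges independent of the points, and the limits hold whenever \eqref{eta} does. This includes processes whose points stay a fixed positive distance apart. It also includes Cox processes whose random intensity is bounded by a constant, since \eqref{tail} then applies conditionally.
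\end{remark}

\section{Proof of Theorem \ref{thm:next}}

\begin{proof}
We suppress the index $k$. Writing out the density of the $V_j$ in Theorem \ref{thm:expansion} with $m=2$ gives
\[
S_{\gamma,p}Y(t)=e^{-\Lambda_s(t)}\big(s^dI_1(t)+\tfrac12s^{2d}I_2(t)\big)+O(s^{3d})
\]
uniformly in $t$, where
\[
I_n(t)=\int_{[0,1]^{dn}}\E\Big|\sum_{j=1}^nA_jw(v_j)e^{is\xi\cdot v_j}\Big|^p\,\prod_{j=1}^n\lambda(t-sv_j)\,dv.
\]
The intensity is uniformly continuous, and $b$ is continuous by dominated convergence. Hence, uniformly in $t$,
\[
I_1(t)\to a\lambda(t),\qquad I_2(t)\to b(L)\lambda(t)^2,\qquad e^{-\Lambda_s(t)}=1-s^d\lambda(t)+o(s^d).
\]
It follows that
\[
S_{\gamma,p}Y(t)=s^dI_1(t)+s^{2d}\lambda(t)^2\big(\tfrac12b(L)-a\big)+o(s^{2d}),
\]
again uniformly. Now average over $[0,T]^d$. By Fubini's theorem and periodicity, the average of $I_1$ is exactly $m_1(\lambda)\,a$.
\end{proof}

\section{Proof of Theorem \ref{thm:self}}

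The scaling step is that of \cite{PHH}. Two direct bounds then replace the martingale transform, Young--Lo\`eve and Garsia--Rodemich--Rumsey inequalities used there.

\begin{proof}
Write $Jf=\int_0^1f\,dX$ and $\kappa=\|X(1)\|_{L^p(\Omega)}<\infty$. In both cases the process $s^{-\beta}\big(X(t)-X(t-sv)\big)$, $0\le v\le1$, has the same finite-dimensional distributions as $X(v)$. Substituting $u=t-sv$ in the Riemann--Stieltjes sums gives
\[
SX(\gamma,p)=s^{p\beta}\,\E|Jg_{1,s\xi}|^p.
\]
It suffices to show that $L\mapsto Jg_{1,L}$ is continuous into $L^p(\Omega)$.

(a) For a real step function $f$, independence and stability of the increments show that $Jf$ has the law of $\|f\|_{L^\alpha[0,1]}X(1)$. Thus $\|Jf\|_{L^p(\Omega)}\le2\kappa\|f\|_\infty$ for complex step functions, and for continuous $f$ by uniform approximation. The map $L\mapsto g_{1,L}$ is continuous in the supremum norm.

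(b) Let $f$ have bounded variation and vanish at $0$ and $1$, as each $g_{1,L}$ does. The paths of $X$ are continuous, so integration by parts gives $Jf=-\int_0^1X\,df$. Since $\|X(u)\|_{L^p(\Omega)}=\kappa u^\beta\le\kappa$ on $[0,1]$, Minkowski's inequality yields $\|Jf\|_{L^p(\Omega)}\le\kappa\,\mathrm{TV}(f)$, where $\mathrm{TV}$ is the total variation on $[0,1]$. With $h(u)=e^{iL'u}-e^{iLu}$ on $[0,1]$,
\[
\mathrm{TV}(g_{1,L'}-g_{1,L})\le\mathrm{TV}(w)\|h\|_\infty+\|w\|_\infty\|h'\|_\infty\to0\qquad\text{as }L'\to L.\qedhere
\]
\end{proof}

\end{document}
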